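\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tpr}{\theta_{\mathrm{Pr}}}

\title{Substitution, Not Inversion: A Short Proof That Deep Mean-Field Networks Match Predictive Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{farquhar2020}: a mean-field Bayesian neural network with two hidden layers can match the marginal densities of a posterior predictive distribution. We keep the pointwise bound on densities, the first layer of $D+1$ units, and the single weight that generates the prediction. One application of the substitution rule controls the output in total variation, and Markov's inequality over the output bias makes the bound pointwise. The network is never inverted, so the activation need not be monotone. The argument also avoids an invalid step in the original proof. The printed statement omits three regularity conditions; we supply them and show that it is false if any one is dropped.
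\end{abstract}

\section{Introduction}

Variational inference in a Bayesian neural network (BNN) is cheapest when the weights are modelled as independent Gaussians. \citet{farquhar2020} argue that this `mean-field' restriction costs little in a deep network. Their main theoretical result, Proposition~4 of that paper, is a precise form of the following claim.
\begin{description}
\item[True Posterior Hypothesis.] Given two hidden layers and enough width, independent Gaussian weights can reproduce a posterior predictive distribution as accurately as desired.
\end{description}

In their construction, which we keep, one first-layer unit supplies noise, the others copy the input, and the second layer approximates the quantile function of the target. The difficulty is to pass from closeness of functions to closeness of densities. The original argument does this through four lemmas. It inverts the activation, cuts the network into invertible pieces, compares inverse distribution functions, then distribution functions, and finally differentiates. The last step is not valid (Appendix~\ref{a:source}).

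We replace that chain with two observations.
\begin{enumerate}
\item If a function and its derivative are close to those of the quantile map, the substitution rule shows that its output is close to the target in total variation. The function need not be invertible, and its derivative need only be close in $L^1$, so kinks need no special treatment.
\item The output bias is random, so the density at a fixed point $y$ is the unshifted density at a \emph{random} point near $y$. A small total variation error is then a small pointwise error with high probability.
\end{enumerate}
We state the result in \S\ref{s:result}. The whole proof is Appendix~\ref{a:main}, and it does not depend on the other appendices.

\section{Related Work}

The quantile construction is due to \citet{farquhar2020}, who develop a remark of \citet{gal2016}; their argument reappears in \citet{farquhar2022}. \citet{foong2020} prove universality for the predictive mean and variance. Like them, we make most weights nearly deterministic.

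The shortest related argument we know is that of \citet{sharma2023}, who combine noise outsourcing with the universal approximation theorem. They use at least $D+K$ first-layer units for $K$ outputs, and conclude that two \emph{samplers} are close. \citet{linhard2026} allow more general patterns of stochastic weights and obtain closeness in the bounded-Lipschitz metric. Both results concern the joint law of the outputs, but neither controls densities, so neither yields the theorem considered here. We know of no earlier complete proof of the density bound.

Our two lemmas adapt classical ideas. That Sobolev convergence of maps gives convergence in variation of image measures is due to \citet{davydov1992} and, in higher dimension, \citet{aleksandrova1999}. \citet{ishikawa2022} use the same principle for invertible networks. Lemma~\ref{l:sub} is an easy case of it, made uniform in a parameter. Lemma~\ref{l:approx} is the smoothing and differentiation argument of \citet{leshno1993}, run in a different norm; see \citet{hornik1991} and \citet{pinkus1999} for approximation of derivatives. Making a unit imitate the identity by rescaling it is also standard \citep{kidger2020}. We prove what we need of each. The one step we have not seen elsewhere is the use of the output bias.

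\section{True Posterior Hypothesis with a Single Noise Weight}\label{s:result}

\textbf{Defining the Predictive Density:} For $x\in\R^D$, consider the network
\[
f(x)=\mathbf W_2\,\phi\bigl(\mathbf W_1\,\phi(\mathbf W_0x+\mathbf b_0)+\mathbf b_1\bigr)+\xi\ \in\R^K .
\]
A \emph{mean-field distribution} makes all weights and biases independent Gaussians with positive variances. Let $\theta_Z$ be the bias of one first-layer unit, and let $\tpr$ collect every other parameter. As in the source, $\theta_Z$ generates the prediction and the probability bound is over $\tpr$. The predictive density of output $i$ is
\[
\hat p_i(y\mid x)=\frac{d}{dy}\Pr\bigl(f_i(x)\le y\,\big|\,\tpr\bigr),
\]
a function of $\tpr$. This definition also makes sense for ReLU, where the conditional law has an atom. If the derivative does not exist, we count the error as infinite.

\begin{proposition}\label{p:main}
Let $\phi$ be locally absolutely continuous and not a polynomial. Let $A\subset\R^D$ be compact and $B\subseteq\R$. Suppose that the marginal densities $p_1(y\mid x),\dots,p_K(y\mid x)$ of the target are positive and continuous on $\R\times A$, and that
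\begin{equation}\label{e:U}
\omega(t):=\sup_{i,\;x\in A,\;y\in B}\bigl|p_i(y-t\mid x)-p_i(y\mid x)\bigr|\longrightarrow0\qquad(t\to0).
\end{equation}
Then for all $\epsilon,\delta>0$ and any first-layer width at least $D+1$, there are a second-layer width and a mean-field distribution such that
\begin{equation}\label{e:goal}
\Pr\Bigl(\bigl|\hat p_i(y\mid x)-p_i(y\mid x)\bigr|>\epsilon\Bigr)<\delta
\qquad\text{for all }x\in A,\ y\in B,\ 1\le i\le K.
\end{equation}
\end{proposition}

Three conditions here are absent from the printed statement of the source. Appendix~\ref{a:source} gives a counterexample to dropping each.
\begin{enumerate}
\item Inputs range over a compact set. The original proof assumes this too.
\item Condition \eqref{e:U} is automatic for bounded $B$. For $B=\R$ it is \emph{implied by the conclusion}, so it excludes no target for which the theorem is true.
\item The activation is locally absolutely continuous. This covers every locally Lipschitz function, including ReLU, Leaky ReLU, tanh, softplus and GELU. The source's conditions of monotonicity and non-periodicity are not needed.
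\end{enumerate}

\begin{remark}
We do not claim that absolute continuity is the weakest sufficient condition. For an arbitrary continuous invertible non-polynomial activation the statement can fail, but it holds once the output biases are added to $\theta_Z$ (Appendix~\ref{a:rough}).
\end{remark}

\section{Discussion}

The proof shows that the weights which generate an accurate prediction contain a non-empty open set. A mean-field Gaussian can put nearly all its mass on any such set, which is why correlations between weights are unnecessary. Like the original, the result concerns one output coordinate at one input at a time. It gives no bound on the width, and it does not say that variational inference will find this distribution.

\begin{thebibliography}{99}
\bibitem[Aleksandrova et al.(1999)]{aleksandrova1999}
D.~E. Aleksandrova, V.~I. Bogachev and A.~Yu. Pilipenko. On the convergence of induced measures in variation. \emph{Sbornik: Mathematics}, 190(9):1229--1245, 1999.
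\bibitem[Davydov(1992)]{davydov1992}
Yu.~A. Davydov. Convergence on variation of one-dimensional image-measures. \emph{Zap. Nauchn. Sem. LOMI}, 194:48--58, 1992.
\bibitem[Farquhar(2022)]{farquhar2022}
S.~Farquhar. Understanding approximation for Bayesian inference in neural networks. arXiv:2211.06139, 2022.
\bibitem[Farquhar et al.(2020)]{farquhar2020}
S.~Farquhar, L.~Smith and Y.~Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. \emph{NeurIPS}, 2020. arXiv:2002.03704.
\bibitem[Foong et al.(2020)]{foong2020}
A.~Y.~K. Foong, D.~R. Burt, Y.~Li and R.~E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. \emph{NeurIPS}, 2020.
\bibitem[Gal(2016)]{gal2016}
Y.~Gal. \emph{Uncertainty in Deep Learning}. PhD thesis, University of Cambridge, 2016.
\bibitem[Hornik(1991)]{hornik1991}
K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.
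\bibitem[Ishikawa et al.(2022)]{ishikawa2022}
I.~Ishikawa, T.~Teshima, K.~Tojo, K.~Oono, M.~Ikeda and M.~Sugiyama. Universal approximation property of invertible neural networks. arXiv:2204.07415, 2022.
\bibitem[Kidger and Lyons(2020)]{kidger2020}
P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020.
\bibitem[Leshno et al.(1993)]{leshno1993}
M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem[Linhard and Filippone(2026)]{linhard2026}
M.~P. Linhard and M.~Filippone. Sparsifying stochasticity, not capacity: Partial stochasticity via deep weight factorization of prior scales. arXiv:2610.09886, 2026.
\bibitem[Pinkus(1999)]{pinkus1999}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.
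\bibitem[Sharma et al.(2023)]{sharma2023}
M.~Sharma, S.~Farquhar, E.~Nalisnick and T.~Rainforth. Do Bayesian neural networks need to be fully stochastic? \emph{AISTATS}, 2023.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of the True Posterior Hypothesis}\label{a:main}

Let $Z$ be a standard Gaussian with density $\gamma$ and distribution function $\Phi$. We identify a density with its measure, and write $\|\mu\|_\TV$ for the supremum of $|\int u\,d\mu|$ over continuous $u$ with $|u|\le1$. Applying the same map to two random variables cannot increase this distance between their laws.

Let $p(y\mid x)$ be a conditional density that is positive and continuous on $\R\times A$, with distribution function $F_x$. Its \emph{quantile map} is $Q(x,z)=F_x^{-1}(\Phi(z))$, and
\begin{equation}\label{e:Q}
p\bigl(Q(x,z)\mid x\bigr)\,\partial_zQ(x,z)=\gamma(z).
\end{equation}
The function $F_x(y)$ is strictly increasing in $y$, and jointly continuous by Scheff\'e's lemma. Hence $Q$ is jointly continuous, and by \eqref{e:Q} so is $\partial_zQ$.

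\begin{proof}[Proof of Proposition~\ref{p:main}]
Choose $t_0>0$ so that $\omega(t)\le\epsilon/2$ for $|t|\le t_0$. Then choose $\tau,\eta,R>0$, in that order, with
\[
\Pr(|\tau Z|>t_0)<\delta/3,\qquad \eta=\epsilon\delta\tau/6,\qquad \Pr(|Z|>R)<\eta/2 .
\]
Put $I=[-R,R]$, and let $W$ be the Banach space of absolutely continuous functions on $I$ with norm
\[
\|g\|=\max_I|g|+\int_I|g'| .
\]
We use two lemmas, proved below. In both, $p$ and $Q$ are as in \eqref{e:Q}.

\begin{lemma}\label{l:sub}
There is $\kappa>0$ such that, for all $x\in A$ and all locally absolutely continuous $g:\R\to\R$,
\[
\|g-Q(x,\cdot)\|<\kappa\quad\Longrightarrow\quad\|\law g(Z)-p(\cdot\mid x)\|_\TV<\eta .
\]
\end{lemma}

\begin{lemma}\label{l:approx}
\textup{(a)} The function $z\mapsto\phi(az+b)$ depends continuously on $(a,b)\in\R^2$ as an element of $W$.

\textup{(b)} There are linear combinations $N$ of units $\phi(w\cdot(x,z)+b)$ for which $\max_{x\in A}\|N(x,\cdot)-Q(x,\cdot)\|$ is arbitrarily small.
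\end{lemma}

Let $Q_i$ be the quantile map of $p_i$. Take one $\kappa$ that serves in Lemma~\ref{l:sub} for $p_1,\dots,p_K$ and for $\gamma$, whose quantile map is the identity.

\medskip\noindent\textbf{Step 1: Choosing the Means}

By Lemma~\ref{l:approx}(b), take $N_i$ within $\kappa/2$ of $Q_i$. Since $\phi$ is absolutely continuous and not constant, $\phi'$ has a Lebesgue point $c$ with $m=\phi'(c)\ne0$. For $s>0$ put
\[
\ell(t)=\frac{\phi(c+st)-\phi(c)}{sm}.
\]
By the definition of a Lebesgue point, as $s\to0$ we have $\ell'\to1$ in $L^1$, and hence $\ell\to\id$ uniformly, on every bounded interval. By Lemma~\ref{l:approx}(a), the map $x\mapsto N_i(x,\cdot)\in W$ is uniformly continuous on bounded sets. So, letting $\ell$ act coordinatewise on $x$, we can fix $s$ such that
\begin{equation}\label{e:means}
\|\ell-\id\|<\kappa,\qquad \|N_i(\ell(x),\cdot)-Q_i(x,\cdot)\|<\kappa\quad\text{for all }x\in A\text{ and all }i .
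\end{equation}

Give unit $0$ of the first layer the bias $\theta_Z=c+sZ$ and zero incoming weights. Give units $k=1,\dots,D$ the pre-activations $c+sx_k$. Then $(\ell(x),\ell(Z))$ is an affine function of the outputs of these units. Set the remaining layers to compute the $N_i(\ell(x),\ell(Z))$ side by side, ignoring any surplus first-layer units. Write $\theta$ for the parameters other than $\theta_Z$ and $\xi$, and $\theta^*$ for the values just chosen.

\medskip\noindent\textbf{Step 2: Choosing the Variances}

For arbitrary $\theta$ and $x$, write the output of unit $0$ as $\phi(c)+sm\,L(Z)$. Then $f_i(x)=G_i(L(Z))+\xi_i$, with
\[
L(z)=\ell(z+w_0\cdot x/s),\qquad G_i(t)=\sum_j(\mathbf W_2)_{ij}\,\phi(a_jt+\beta_j).
\]
Here $w_0$ holds the incoming weights of unit $0$, and $a_j,\beta_j$ are continuous in $(\theta,x)$. By Lemma~\ref{l:approx}(a), $L$ and $G_i$ are continuous in $(\theta,x)$ as elements of $W$. At $\theta^*$ they equal $\ell$ and $N_i(\ell(x),\cdot)$. By \eqref{e:means} and compactness of $A$, there is a neighbourhood $\Theta$ of $\theta^*$ on which
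\[
\|L-\id\|<\kappa,\qquad\|G_i-Q_i(x,\cdot)\|<\kappa\quad\text{for all }x\in A\text{ and all }i .
\]
For $\theta\in\Theta$, Lemma~\ref{l:sub} therefore gives
\begin{equation}\label{e:tv}
\begin{split}
\|\law G_i(L(Z))-p_i(\cdot\mid x)\|_\TV
&\le\|\law L(Z)-\gamma\|_\TV+\|\law G_i(Z)-p_i(\cdot\mid x)\|_\TV\\
&<2\eta .
\end{split}
\end{equation}
Let $\theta\sim\mathcal N(\theta^*,\sigma^2\mathbf I)$ and $\xi\sim\mathcal N(0,\tau^2\mathbf I)$, independent of each other and of $Z$, with $\sigma>0$ so small that $\Pr(\theta\notin\Theta)<\delta/3$. This is a mean-field distribution.

\medskip\noindent\textbf{Step 3: From Total Variation to Densities}

Fix $x\in A$, $y\in B$, $i$ and $\theta\in\Theta$, and write $p=p_i(\cdot\mid x)$. The distribution function of $G_i(L(Z))$ has a derivative $q$ almost everywhere, and $q$ is the density of the absolutely continuous part of its law. So \eqref{e:tv} gives $\int|q-p|<2\eta$. Adding $\xi_i$ shifts the law, so $\hat p_i(y\mid x)=q(y-\xi_i)$ for almost every $\xi_i$. The density of $\xi_i$ is at most $1/(\tau\sqrt{2\pi})$, and Markov's inequality gives
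\begin{equation}\label{e:markov}
\Pr\Bigl(|q(y-\xi_i)-p(y-\xi_i)|>\frac\epsilon2\Bigr)\le\frac2\epsilon\cdot\frac{2\eta}{\tau\sqrt{2\pi}}<\frac\delta3 .
\end{equation}
Also $|p(y-\xi_i)-p(y)|\le\epsilon/2$ unless $|\xi_i|>t_0$. So the error in \eqref{e:goal} is almost surely at most $\epsilon$ outside three events: $\theta\notin\Theta$, $|\xi_i|>t_0$, and the event in \eqref{e:markov}. Each has probability less than $\delta/3$.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{l:sub}]
Write $p=p(\cdot\mid x)$ and $y_\pm=g(\pm R)$, and put
\[
d(g,x)=\int_\R\bigl|\gamma(z)-\mathbf 1_I(z)\,p(g(z))\,g'(z)\bigr|\,dz .
\]
Let $u$ be continuous with $|u|\le1$. The substitution rule $\int_Iu(g)\,p(g)\,g'=\int_{y_-}^{y_+}up$ holds whether or not $g$ is monotone, with the right side an oriented integral. Hence
\[
\Bigl|\E\,u(g(Z))-\int_{y_-}^{y_+}up\Bigr|\le d(g,x).
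\]
Taking $u=1$ gives $\int_{-\infty}^{y_-}p+\int_{y_+}^{\infty}p\le d(g,x)$. So replacing $\int_{y_-}^{y_+}up$ by $\int_\R up$ costs at most another $d(g,x)$, and
\[
\|\law g(Z)-p\|_\TV\le2\,d(g,x).
\]
The function $d$ is continuous on $W\times A$, because along a convergent sequence $p(g\mid x)$ converges uniformly on $I$ and $g'$ converges in $L^1(I)$. By \eqref{e:Q}, $d$ equals $\Pr(|Z|>R)<\eta/2$ on the compact set $\{(Q(x,\cdot),x):x\in A\}$. It therefore stays below $\eta/2$ within some distance $\kappa$ of that set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:approx}]
(a) Continuity in the maximum norm is clear. Let $(a,b)$ range over a bounded set, so that $aI+b$ lies in a fixed compact interval $J$. For continuous $\psi$, the function $z\mapsto a\psi(az+b)$ is continuous in $(a,b)$ as an element of $L^1(I)$. Its $L^1(I)$ distance from the derivative of $\phi(az+b)$ is at most $\int_J|\psi-\phi'|$, which can be made arbitrarily small. So that derivative is a uniform limit of continuous $L^1(I)$-valued functions of $(a,b)$.

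(b) Write $v=(x,z)$, and let $V$ be the closed span of the units in the Banach space $C(A;W)$. For smooth compactly supported $\rho$, the function $h(t)=\int\phi(t+b)\rho(b)\,db$ is smooth. By (a), the Riemann sums for $h(w\cdot v)$ converge in $C(A;W)$, so $h(w\cdot v)\in V$ for every $w$. Its derivatives in $w$, of every order, also lie in $V$, since the difference quotients and their $z$-derivatives converge uniformly on $A\times I$. At $w=0$ this gives
\[
h^{(k)}(0)\,v^\alpha\in V\qquad\text{for every monomial $v^\alpha$ of degree $k$}.
\]
For each $k$, some $\rho$ has $h^{(k)}(0)=(-1)^k\int\phi\,\rho^{(k)}\ne0$; otherwise the $k$th distributional derivative of $\phi$ would vanish and $\phi$ would be a polynomial. So $V$ contains all polynomials. By Weierstrass's theorem, approximate $Q(x,0)$ and $\partial_zQ$ uniformly on $A\times I$ by polynomials $P_0(x)$ and $P_1(x,z)$. Then the polynomial $P_0(x)+\int_0^zP_1(x,t)\,dt$ approximates $Q$ in $C(A;W)$, so $Q\in V$.
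\end{proof}

\begin{remark}
The proof in the source also counts the incoming weights $w_0$ as part of $\theta_Z$. To cover that convention, take $\Theta$ to be a box. Averaging over $w_0$ adds at most $2\Pr(\theta\notin\Theta)$ to the bound \eqref{e:tv}. For small $\sigma$, the strict inequality in \eqref{e:markov} absorbs this.
\end{remark}

\subsection{Activations Without Absolute Continuity}\label{a:rough}

This variant uses the theorem of \citet{leshno1993}: for continuous non-polynomial $\phi$, linear combinations of units are uniformly dense in the continuous functions on any compact subset of $\R^n$.

\begin{proposition}
Let $\phi$ be continuous, injective and not a polynomial. Then Proposition~\ref{p:main} holds for $\phi$ if $\xi$ is moved from $\tpr$ to $\theta_Z$.
\end{proposition}

\begin{proof}
Let $\gamma_\tau$ be the $\mathcal N(0,\tau^2)$ density. Condition \eqref{e:U} and $\int p_i=1$ imply that $p_i$ is bounded on $B\times A$. On that set, for every $t_0>0$,
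\[
|p_i*\gamma_\tau-p_i|\le\sup_{|t|\le t_0}\omega(t)+\gamma_\tau(t_0)+p_i\Pr(|\tau Z|>t_0).
\]
Choose $t_0$ and then $\tau$ to make this less than $\epsilon/2$, and let $\xi\sim\mathcal N(0,\tau^2\mathbf I)$. Choose $\kappa,R>0$ with $\kappa/\tau^2+\Pr(|Z|>R)/\tau<\epsilon/2$.

Let the first layer output $(\phi(x),\phi(Z))$. This maps $A\times[-R,R]$ homeomorphically onto a compact set. So for some $\theta^*$, each function $g_i(x,z)=f_i-\xi_i$ is strictly within $\kappa$ of $Q_i$ on $A\times[-R,R]$. The same holds on a neighbourhood of $\theta^*$, to which a mean-field Gaussian can give probability above $1-\delta$. On that neighbourhood,
\[
|\hat p_i-p_i*\gamma_\tau|(y\mid x)=\bigl|\E\,\gamma_\tau(y-g_i(x,Z))-\E\,\gamma_\tau(y-Q_i(x,Z))\bigr|<\epsilon/2,
\]
because $0\le\gamma_\tau\le1/\tau$ and $|\gamma_\tau'|\le1/\tau^2$.
\end{proof}

\subsection{Covariance of the Local Product Matrix}

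Concentrating the weights near one point also gives a quick proof of the covariance results of \citet[Propositions 1 and 3]{farquhar2020}. As they do, we omit biases. For $L$ weight layers their local product matrix is $P=W_LD_{L-1}W_{L-1}\cdots D_1W_1$, where the diagonal matrix $D_l$ holds the slopes of the activations in layer $l$ at an input $x^*$.

\begin{proposition}
Let $L\ge3$ and $x^*\ne0$. Let $\phi$ be continuous and piecewise linear, with finitely many pieces and no zero slope. Then some mean-field distribution has $\operatorname{Cov}(P_{ab},P_{cd})\ne0$ for all $a,b,c,d$.
\end{proposition}

\begin{proof}
Choose weights layer by layer so that no pre-activation is a kink or a zero of $\phi$. Near these weights the $D_l$ are constant and invertible. The derivative of $P_{ab}$ with respect to $(W_2)_{11}$ is then
\[
(W_LD_{L-1}\cdots W_3D_2)_{a1}\,(D_1W_1)_{1b},
\]
a non-zero polynomial in the weights. Take as the mean a nearby point where none of these polynomials vanishes, and give each weight $w$ variance $\sigma^2\lambda_w$. The matrix $P$ is polynomially bounded in the weights, and the slopes change with probability exponentially small in $\sigma^{-2}$. Hence, with derivatives taken at the mean,
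\[
\sigma^{-2}\operatorname{Cov}(P_{ab},P_{cd})\longrightarrow\sum_w\lambda_w\,\partial_wP_{ab}\,\partial_wP_{cd}\qquad(\sigma\to0).
\]
Take $\lambda_w=1$ for $w=(W_2)_{11}$, take the other $\lambda_w>0$ small, and then take $\sigma$ small.
\end{proof}

\section{Discussion of Farquhar et al.\ 2020}\label{a:source}

Lemmas 2 and 5 of the source end by inferring closeness of densities from uniform closeness of distribution functions. This inference fails. The densities $\gamma(y)(1+\tfrac12\sin ny)$ do not converge to $\gamma$, although their distribution functions converge uniformly to $\Phi$. Their quantile maps converge to the identity on bounded sets, so closeness of samplers is not enough either.

We now show that none of the three conditions listed in \S\ref{s:result} can be dropped. We consider one output and suppress $i$.

\textbf{Unbounded Inputs:} Take $D=1$, ReLU activations and $p(y\mid x)=\gamma(y-x^2)$. Suppose that \eqref{e:goal} held for all $x,y\in\R$ with $\epsilon=0.1$ and $\delta=1/2$. Since $\gamma(1)>0.24$, we would have $\E\,\hat p(y\mid x)\ge0.07$ whenever $|y-x^2|\le1$. Integrating over $y$ gives $\Pr(|f(x)-x^2|\le1)\ge0.14$ for every $x$. But every realization of $f$ is Lipschitz, so this probability tends to $0$ as $x\to\infty$.

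\textbf{Non-uniform Continuity:} Suppose that \eqref{e:goal} holds with $B=\R$ and $\delta=1/3$, and let $\tau^2$ be the variance of the output bias. Shifting $y$ by $-t$ has the same effect on $\hat p$ as shifting that bias by $t$. So the laws of $\hat p(y\mid x)$ and $\hat p(y-t\mid x)$ differ by at most $|t|/\tau$ on any event. For $|t|<\tau/3$, the variable $\hat p(y\mid x)$ is thus within $\epsilon$ of $p(y\mid x)$ with probability above $2/3$, and within $\epsilon$ of $p(y-t\mid x)$ with probability above $1/3$. These events intersect, so $\omega(t)\le2\epsilon$.

The conclusion for every $\epsilon$ therefore forces \eqref{e:U}. A positive continuous density with infinitely many ever narrower spikes of height one violates it. Nor is anything lost by placing our hypotheses on the marginals. If the joint density is positive and continuous, the marginals are positive, and $L^1$-continuous in $x$ by Scheff\'e's lemma. Together with \eqref{e:U} for $B=\R$, this makes them jointly continuous.

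\textbf{Singular Activations:} Let $\phi$ be continuous and strictly increasing, with $\phi'=0$ almost everywhere. It meets the printed hypotheses of the source. Fix $x$. Given $\tpr$, the output is $G(H)$, where $H$ is the output of the noise unit and $G$ is a one-hidden-layer network in one variable. Each second-layer pre-activation contains an independent Gaussian bias, so it almost surely falls where $\phi'=0$. Hence $G'(H)=0$ almost surely. Any real function maps the set where its derivative vanishes to a Lebesgue-null set, so the conditional law of the output is almost surely singular. Its distribution function then has derivative zero almost everywhere. Since the output bias is Gaussian, $\hat p(y\mid x)=0$ almost surely at each fixed $y$, and \eqref{e:goal} fails whenever $\epsilon<p(y\mid x)$ and $\delta\le1$.

\end{document}
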